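# Set-Theoretic Semantic Subtyping Is Decidable for Boundedly Ambiguous Presburger Refinements

Claude

*Autonomous unpublished manuscript*

**Abstract.** An index in a refinement type is *value-determined* if the value being typed fixes it. This restriction was introduced so that type checkers could instantiate quantifiers. We show that it also makes inclusion between the denotations of types decidable.

Our types are built from natural numbers, length-indexed lists, sums, products, unions, intersections and total functions of any order, with index constraints in Presburger arithmetic. Suppose a constant bounds the number of witnesses that a value can have for a quantifier. Then inclusion in the full set-theoretic model is equivalent to a computable quantifier-free Presburger formula. An index may depend on the infinite behaviour of a function, and need not be computable from it. Inclusion is undecidable if witnesses are merely finite in number, and $\Pi^1_1$-hard with one unrestricted quantifier.

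In the Scott-domain model, the procedure is exact when functions take only data as arguments. It is also exact, at all orders, for our types that obey the syntactic discipline of Economou, Krishnaswami and Dunfield. In general, inclusion in that model is undecidable even with unique witnesses.

## 1 Introduction

Types are sets, and subtypes are subsets. Refinement type systems honour half of this slogan: their subtyping rules are proved to imply inclusion of denotations. The converse looks out of reach for function types, because an inclusion between sets of functions is a statement of higher-order arithmetic.

Consider the length function, typed in the style of Dependent ML [Xi and Pfenning 1999]:
$$\mathsf{length} : \forall n.\ \mathsf{List}(P)(n) \to {\uparrow}\mathsf{Nat}(n).$$
Here $\mathsf{Nat}(n)$ contains only the number $n$, and ${\uparrow}Q$ classifies computations that terminate with a value in $Q$. The index $n$ does not exist at run time, but each list fixes it.

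Economou, Krishnaswami and Dunfield [2023] call such an index *value-determined*. They permit quantification only over indexes that a measure reads off data, a discipline implicit in liquid types [Rondon et al. 2008]. In return they obtain a typing algorithm that is complete for their declarative rules and produces no existential constraints.

Now represent a stream by a function on the naturals, and let $\mathsf{Str}(n)$ contain the streams whose first zero is at position $n$:
$$\mathsf{strlen} : \forall n.\ \mathsf{Str}(n) \to {\uparrow}\mathsf{Nat}(n).$$
The argument still fixes $n$, but through its behaviour, so their system rejects this type. Indexes attached to functions are needed in higher-order verification [Unno et al. 2013; Tondwalkar et al. 2021]. They also make subtyping harder. A stream with a zero at position $m$ belongs to $\exists n.\ \mathsf{Str}(n)\wedge n\le m$, although no index term is a witness for all such streams.

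Is value-determinedness a device that suits one algorithm, or does it make the types themselves tractable? We show that it makes them tractable. Call a quantifier *boundedly ambiguous* if a constant bounds the number of witnesses any value has for it. This semantic condition suffices, however the value determines its witnesses.

**Contributions.** We study monomorphic types of pure, total functions with Presburger indexes. The inductive types are the naturals and length-indexed lists. We contribute:

- A translation of inclusion between boundedly ambiguous types, in the full set-theoretic model and at every order, into quantifier-free Presburger arithmetic (Theorem 5.1). Whether a type meets a given bound is also decidable.
- A test point theorem: one definable family of values contains a counterexample whenever such an inclusion fails (Theorem 5.2).
- Proofs that finite ambiguity gives undecidability, and that unrestricted ambiguity gives $\Pi^1_1$-hardness (Theorem 6.1).
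- A transfer of decidability to two fragments of the domain model of Economou et al. (Theorem 7.1), and a proof that it cannot transfer in general (Theorem 6.2).
- A proof that, with unique witnesses and without unions or intersections, full-model inclusion can replace their subtyping judgment without losing total correctness (Theorem 7.2).

The appendices contain the proofs.

## 2 Overview

**Types as unions of boxes.** A function type constrains the result at each argument separately. It therefore denotes a product $\prod_x B(x)$, which we call a *box*, whose *coordinates* are the arguments $x$. An existential type denotes a countable union of boxes, and subtyping asks whether such a union covers another box. Bounded ambiguity says that no point is covered more than $r$ times.

For disjoint boxes in a finite cube, one can compare volumes. Here there are infinitely many boxes and coordinates, and the answer must be a formula in the free indexes.

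**Test points.** We instead compute a family of values, parametrized by integers, that contains an uncovered point whenever there is one. Quantification over functions becomes quantification over integers. We prove this for arbitrary subfamilies of a definable family of boxes. The generality is needed for the induction: fixing all but one coordinate of an unknown function selects a subfamily that need not be definable.

**Near misses.** Let $f$ be uncovered. A *near miss* is a box that $f$ violates at exactly one coordinate. Two disjoint near misses at different coordinates must conflict at one of those two, since both accept $f$ everywhere else. Conflicts thus form a tournament. Its VC dimension is bounded, so boundedly many near misses dominate the others. If $f$ is coordinatewise minimal, these few boxes determine all but boundedly many of its values.

**Infinite behaviour.** Minimal uncovered points need not exist. The Baire category theorem shows that the closure of the uncovered set is, somewhere, itself a box. Inside that box, a diagonal argument finds an uncovered point that eventually follows boundedly many arithmetic progressions. We minimize its finitely many remaining values.

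**Higher orders.** A function that takes functions has uncountably many coordinates. Test points for its argument type supply a countable definable set of coordinates that preserves the covering problem.

## 3 Example: Measuring a Stream

The type ${\downarrow}N$ classifies suspended computations of type $N$. For a proposition $\psi(i,\bar x)$, put
$$\mathsf{Seq}[\psi] = {\downarrow}\big(\forall i.\ \mathsf{Nat}(i)\to{\uparrow}\,\exists \bar x.\ (\mathsf{Nat}(x_1)\times\dots\times\mathsf{Nat}(x_l))\wedge\psi\big).$$
It contains the total sequences $f$ such that $\psi(i,f(i))$ for every $i$. We write $\supset$ for implication. Then
$$\mathsf{Str}(n)=\mathsf{Seq}[(i<n\supset x\ne0)\wedge(i=n\supset x=0)]\wedge n\ge0 .$$
Our procedure reduces
$$\forall n.\ \mathsf{Str}(n)\to{\uparrow}\mathsf{Nat}(n)\quad\subseteq\quad \mathsf{Seq}[i=m\supset x=0]\to{\uparrow}\,\exists n.\ \mathsf{Nat}(n)\wedge n\le m$$
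to a formula equivalent to $m\ge0$.

Next, consider the streams that become constantly $c$ exactly at position $n$:
$$\mathsf{Ev}(c,n)=\mathsf{Seq}[(i\ge n\supset x=c)\wedge(i+1=n\supset x\ne c)]\wedge n\ge0 .$$
Such a stream fixes $c$ and $n$, although no program can compute them from it. The inclusion $\mathsf{Seq}[x\le1]\subseteq\exists c.\exists n.\ \mathsf{Ev}(c,n)$ fails. Every counterexample changes value infinitely often, and none is pointwise minimal. One counterexample is $i\mapsto i \bmod 2$, whose modulus occurs in neither type.

## 4 Types and Their Denotations

Indexes range over $\mathbb Z$, and natural-number indexes are expressed by guards. Terms $t$ are affine, and propositions $\phi$ are Presburger formulas. Types are positive or negative:
$$\begin{aligned}
P,Q &::= 1\mid 0\mid \mathsf{Nat}(t)\mid \mathsf{List}(P)(t)\mid P\times Q\mid P+Q\mid{\downarrow}N\mid P\wedge\phi\mid\exists a.P\mid P\cup Q\mid P\cap Q\\
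N &::= {\uparrow}P\mid P\to N\mid \phi\supset N\mid\forall a.N
\end{aligned}$$
The *erasure* $|A|$ is the underlying simple type of $A$. The operands of $\cup$ and $\cap$ must have the same erasure.

Compared with Economou et al., we add unions and intersections and omit general measures. Some restriction on measures is unavoidable, since a pair of linear folds can evaluate both sides of a Post correspondence instance.

### 4.1 Two models

In the *full model*, the erased data types have their usual meanings, and ${\downarrow}N$ means the same as $N$. The erasure of ${\uparrow}P$ contains the elements $\mathsf{return}\,V$ and an extra element $\bot$. An erased arrow type contains all functions. The *domain model* instead uses the usual orders and only continuous functions.

In either model, a type $A$ and an index valuation $\delta$ determine a subset $[\![A]\!]_\delta$ of $[\![\,|A|\,]\!]$:
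$$\begin{aligned}
[\![\mathsf{Nat}(t)]\!]_\delta&=\{\delta(t)\}\cap\mathbb N &
[\![{\uparrow}P]\!]_\delta&=\{\mathsf{return}\,V\mid V\in[\![P]\!]_\delta\}\\
[\![\exists a.P]\!]_\delta&=\textstyle\bigcup_d[\![P]\!]_{\delta,d/a} &
[\![\forall a.N]\!]_\delta&=\textstyle\bigcap_d[\![N]\!]_{\delta,d/a}\\
[\![{\downarrow}N]\!]_\delta&=[\![N]\!]_\delta &
[\![P\to N]\!]_\delta&=\{f\mid f([\![P]\!]_\delta)\subseteq[\![N]\!]_\delta\}
\end{aligned}$$
If $\delta\models\phi$, then $P\wedge\phi$ means $P$, and $\phi\supset N$ means $N$. Otherwise they denote $\emptyset$ and $[\![\,|N|\,]\!]$ respectively. The type $\mathsf{List}(P)(t)$ contains the lists of length $\delta(t)$ over $[\![P]\!]_\delta$. The remaining connectives are set operations.

### 4.2 Ambiguity

The argument lists, or *spines*, that a negative type accepts form a positive type:
$$\begin{aligned}
\mathsf{args}({\uparrow}P)&=1 & \mathsf{args}(P\to N)&=P\times\mathsf{args}(N)\\
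\mathsf{args}(\phi\supset N)&=\mathsf{args}(N)\wedge\phi & \mathsf{args}(\forall a.N)&=\exists a.\,\mathsf{args}(N)
\end{aligned}$$

**Definition 4.1 (Ambiguity).** The quantifier in $\exists a.P$ has *ambiguity at most $r$* if, in the full model, for all $\delta$ and $V$ there are at most $r$ integers $d$ with $V\in[\![P]\!]_{\delta,d/a}$. The quantifier in $\forall a.N$ has the ambiguity of the one in $\exists a.\,\mathsf{args}(N)$. A type has ambiguity at most $r$ if all its quantifiers do. It is *boundedly ambiguous* if this holds for some $r$.

The discipline of Economou et al. is a syntactic criterion for ambiguity at most 1. For a variable $a$, put
$$\begin{gathered}
\Xi(\mathsf{Nat}(a))=\Xi(\mathsf{List}(P)(a))=\{a\},\qquad \Xi(P\wedge\phi)=\Xi(P),\qquad \Xi(\exists a.P)=\Xi(P)\setminus\{a\},\\
\Xi(P\times Q)=\Xi(P)\cup\Xi(Q),\qquad \Xi(P+Q)=\Xi(P)\cap\Xi(Q),\qquad \Xi(N)=\Xi(\mathsf{args}(N)).
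\end{gathered}$$
In all other cases, including ${\downarrow}N$, the set $\Xi$ is empty. A type is *syntactically determined* if it has no $\cup$ or $\cap$, and each quantified variable belongs to the $\Xi$ of its scope.

## 5 Decidability

**Theorem 5.1 (Decidability of Semantic Subtyping).** *(Proved in Appendix C.)*

1. Given boundedly ambiguous types $A$ and $B$ with the same erasure, one can compute a quantifier-free Presburger formula $W$, possibly with congruences, such that in the full model
$$[\![A]\!]_\delta\subseteq[\![B]\!]_\delta\quad\text{if and only if}\quad\delta\models W .$$
The bound on ambiguity need not be supplied.
2. Given any type and any $r\ge1$, it is decidable whether the type has ambiguity at most $r$.

### 5.1 Families of sets

*Definable* means first-order definable in $(\mathbb Z,+,<)$. *Spaces* are generated from $1$ and $\mathbb Z$ by products, sums and full function spaces $Y^X$. A *family* in a space assigns a subset $B_b$ to each integer tuple $b$ of some fixed length. A set $I$ of parameters is *$r$-thin* for $B$ if no point belongs to $B_b$ for more than $r$ parameters $b\in I$.

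We define three classes of families by induction on the space.

- A *basic* family in $1$ or $\mathbb Z$ is a definable family. In a product or sum, it has the form $A_p\times A'_p$ or $A_p+A'_p$ with $A,A'$ basic. In $Y^X$, it is a family of boxes
$$\{f\mid f(Z_{p,a})\subseteq Q_{p,a}\text{ for all }a\}.$$
Here $Q$ is tame in $Y$ and $Z$ is Boolean in $X$. For each $p$, the *cells* $Z_{p,a}$ partition $X$; empty cells are allowed.
- A *tame* family has the form $\bigcup\{B_{p,a}\mid\phi(p,a)\}$, with $B$ basic and $\phi$ definable. It comes with a number $r$ such that, for each $p$, the parameters of this union are $r$-thin.
- A *Boolean* family is a finite Boolean combination of tame families.

These finite descriptions are the inputs and outputs of our algorithms. A *point family* is a tame family of singletons $\{w_c\}$.

### 5.2 Test points

**Theorem 5.2 (Test Points).** *(Proved in Appendix B.)* In every space:

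1. Given tame families $A,B$ and $r\ge1$, one can compute a point family $w$ with the following property. For every $p$ and every set $I$ that is $r$-thin for $B$, definable or not, $A_p\setminus\bigcup_{b\in I}B_b$ is empty or contains some $w_c$.
2. Given a Boolean family $Z$, one can compute a point family that meets every nonempty $Z_p$, and a formula defining $\{p\mid Z_p\ne\emptyset\}$.

Boundedly ambiguous types denote tame families, so part (2) applies to their differences.

## 6 Undecidability

Call a type *data-argument* if ${\downarrow}$ never occurs on the left of an arrow in it.

**Theorem 6.1 (Unbounded Ambiguity).** *(Proved in Appendix D.)* In both models, for closed data-argument types in which all quantifiers but one have ambiguity at most 1:

1. Inclusion is $\Pi^1_1$-hard.
2. Inclusion remains undecidable if the exceptional quantifier has finitely many witnesses for each value and valuation.

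By (1), unrestricted types have no effective, sound and complete system of subtyping rules, even with an oracle for first-order arithmetic.

**Theorem 6.2 (Continuity).** *(Proved in Appendix D.)* In the domain model, emptiness, and hence inclusion, is undecidable for types of ambiguity at most 1.

## 7 Domain Semantics and Type Soundness

**Theorem 7.1 (Agreement of the Models).** *(Proved in Appendix E.)* Let $A$ and $B$ have the same erasure. If both are data-argument, or both are syntactically determined, then $[\![A]\!]_\delta\subseteq[\![B]\!]_\delta$ holds in the domain model exactly when it holds in the full model.

Hence domain inclusion is decidable for boundedly ambiguous data-argument types, and for syntactically determined types of any order. Even where the models disagree, full-model inclusion can be used to type programs.

**Theorem 7.2 (Total Correctness).** *(Proved in Appendix E.)* Take the declarative typing rules of Economou et al. [2023, §4.7], over our types of ambiguity at most 1 without $\cup$ or $\cap$. Read each subtyping premise as full-model inclusion at all valuations satisfying the logical context. If a closed expression checks against ${\uparrow}P$, its domain denotation is $\mathsf{return}\,V$ for some $V$. If $P$ contains no ${\downarrow}$, then $V\in[\![P]\!]$.

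## 8 Related Work

**Index refinements.** Our type grammar, the domain model and the notion of value-determinedness come from Economou et al. [2023]. They prove that their syntactic criterion implies uniqueness of witnesses, and that their subtyping rules are sound. We take uniqueness, or a bound, as the hypothesis and decide inclusion itself. Tondwalkar et al. [2021] give a sound inference method for implicit indexes. Unno et al. [2013] obtain relative completeness for program safety using extra quantified parameters. Their result concerns programs, whereas Theorem 6.1 concerns all inhabitants of a type.

**Semantic subtyping.** Frisch et al. [2008] decide semantic subtyping with arrows, recursive types and all Boolean connectives, but without index quantifiers. Bierman et al. [2012] combine semantic subtyping with refinements in a first-order language. Riba and Donadille [2026] prove completeness for Scott-open specifications of programs, which gives semidecidability. Das and Pfenning [2020] show that recursive session types with arithmetic refinements have undecidable equality. We know of no earlier decision procedure for inclusion that allows indexes determined by the infinite behaviour of functions.

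**Array logics.** Decidable array logics restrict the shape of quantification [Bradley et al. 2006; Alberti et al. 2016]. Even at first order, our counterexample problem has the prefix $\exists f\,\forall b\,\exists i$, and our restriction on it is semantic. The reductions in Theorem 6.1 use the standard encoding of computations, as in the results of Halpern [1991] and Horbach et al. [2017] on Presburger arithmetic with predicates.

**Unambiguity.** Unambiguity reduces the cost of automata inclusion [Stearns and Hunt 1985]. Finite analogues of our families include hitting formulas [Iwama 1989; Filmus et al. 2024] and deterministic decomposable circuits [Darwiche and Marquis 2002]. In those settings, the ambiguous problems are still decidable.

**Combinatorial tools.** Bounding domination through fractional domination and VC dimension is due to Alon et al. [2006]. Pálvölgyi and Gyárfás [2014] develop the method, and Bousquet et al. [2014] apply it to separating cliques from stable sets. Lemma A.1 is that argument for tuples. Lemma A.2 is a concrete form of the definability of types over $\mathbb Z$, and Lemma A.3 uses the conformal order of Graver [1975].

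## 9 Conclusion and Future Work

For the types studied here, a constant bound on witnesses makes set-theoretic inclusion decidable at every order, while finiteness alone does not. Value-determinedness is therefore a source of decidability independently of any instantiation strategy.

We have not bounded the complexity of the procedure. It remains open whether the theorem extends to negation types under quantifiers, to restricted measures on trees, or to other index domains. In the domain model, a natural next hypothesis is that witnesses depend continuously on values.

## A Properties of Presburger Arithmetic

By effective quantifier elimination, a formula $\theta(u,v)$ is a Boolean combination of congruences modulo some $M$ and inequalities $\ell_i(u)\le\ell_i'(v)$, for $1\le i\le h$. The $\ell_i$ are linear and the $\ell'_i$ are affine.

Distances use the maximum norm. We order integer tuples by norm and then lexicographically. This order is definable and has type $\omega$. Thus "the least $c$ such that $\theta(c,v)$" is a definable function of $v$, which we take to be $0$ if there is no such $c$.

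**Lemma A.1 (Domination).** Given $\theta(u_1,\dots,u_r;v)$, one can compute $d_0$ with the following property. Let $V$ be a nonempty finite set of tuples. Suppose every element of $V^{r+1}$ has an entry $v$ satisfying $\theta$ with the other entries, in order, as $u_1,\dots,u_r$. Then there are $d_0$ elements $\bar u\in V^r$ such that each $v\in V$ satisfies $\theta(\bar u;v)$ for one of them.

*Proof.* Draw $u_1,\dots,u_r,v$ independently from any distribution on $V$. By symmetry, $\theta$ holds with probability at least $1/(r+1)$. By the minimax theorem, some distribution on $V^r$ gives each set $E_v=\{\bar u\mid\theta(\bar u;v)\}$ mass at least $1/(r+1)$.

On $m$ points, the sets $E_v$ have at most $M^{\dim v}(m+1)^h$ traces. This bounds their VC dimension computably. The $\varepsilon$-net theorem [Haussler and Welzl 1987] says that sets of mass at least $\varepsilon$, in a finite system of VC dimension at most $D$, have a hitting set whose size is bounded by an explicit function of $D$ and $\varepsilon$. Apply it to the $E_v$. ∎

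**Lemma A.2 (Limit Rays).** Given finitely many formulas $\theta(u,v)$, one can compute a finite set $\Delta$ of vectors with the following property. Every infinite sequence of tuples has a subsequence $(u_m)$ and a ray $t\mapsto u+tz$, with $z\in\Delta$, such that for every $\theta$ and $v$, the truth values of $\theta(u_m,v)$ and $\theta(u+tz,v)$ are eventually constant and equal.

*Proof.* Use one modulus $M$ and one list of forms $\ell_i$ for all the formulas. For each sign pattern of $(\ell_i(z))_i$ realized in $M\mathbb Z^{\dim u}$, put one realizing vector in $\Delta$.

Pass to a subsequence that is constant modulo $M$, and on which each $\ell_i$ is constant or strictly monotone. Take $u=u_0$, and take $z\in\Delta$ with the sign pattern of $u_1-u_0$. Every atom then has the same eventual truth value on the sequence and on the ray. ∎

**Lemma A.3 (Sparse Sets).** Given $\theta(u,v)$, one can compute $L,s\ge1$ such that, for every $v$, if $\{u\mid\theta(u,v)\}$ has more than $s$ elements, then two of them are at distance at most $L$.

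*Proof.* Fix $v$. Residues and truth values of inequalities split the tuples into at most $s=2^hM^{\dim u}$ classes, and $\theta$ is constant on each. Suppose $u\ne u'$ lie in one class.

On nonzero vectors of $M\mathbb Z^{\dim u}$, write $z\sqsubseteq z'$ if $\ell(z)$ lies between $0$ and $\ell(z')$ whenever $\ell$ is some $\ell_i$ or a coordinate projection. By Dickson's lemma there are finitely many minimal vectors; let $L$ bound their norms. For a minimal $z\sqsubseteq u'-u$, the tuple $u+z$ is in the class of $u$.

For fixed $L$ and $s$, the assertion is a Presburger sentence, so $L$ can be found by search. ∎

## B Test Points

### B.1 Closure properties

**Lemma B.1 (Closure).** The following hold effectively.

1. The empty set and the whole space are basic.
2. Basic, tame and Boolean families are each closed under definable substitution for parameters, definable case distinction on parameters, and intersection.
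3. Tame families are closed under products, sums and finite unions. They are closed under unions over definable sets of parameters that are thin with a given bound.

*Proof.* By induction on the space. All spaces are nonempty, so a box with one cell gives (1) in a function space. Substitution and case distinction act on the components of a description. Parameter tuples of different lengths are padded with zeros.

Two boxes intersect in the box with cells $Z_{p,a}\cap Z'_{p,a'}$ and value sets $Q_{p,a}\cap Q'_{p,a'}$. Intersections and products of tame families distribute over their unions, and the bounds multiply. They also multiply for nested unions. Sums and finite unions use an extra selector parameter, and the bounds add. ∎

In particular, point families can be paired and merged.

### B.2 Countable products

Throughout this subsection, assume Theorem 5.2 for a space $Y$. Fix a definable set $K\subseteq\mathbb Z^\kappa$ of coordinates, tame families $A_{p,k}$ and $B_{b,k}$ in $Y$, and $r\ge1$. Put
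$$A_p=\prod_{k\in K}A_{p,k},\qquad B_b=\prod_{k\in K}B_{b,k}.$$
Let $w$ be the point family in $Y$ given by Theorem 5.2(1) for the families $A_{p,k}$ and $B_{b,k}$ and the bound $r+1$. We call its members *test points*. By Theorem 5.2(2), membership of $w_c$ in these sets is definable. So is emptiness of an intersection of any fixed number of them.

Let $p$ be arbitrary, let $I$ be $r$-thin for the boxes $B_b$, and suppose that
$$U=A_p\setminus\bigcup_{b\in I}B_b$$
is nonempty. *Every constant and formula below is computed without reference to $p$ or $I$.*

For $f\in A_p$ and $k\in K$, define
$$I(f,k)=\{b\in I\mid f(j)\in B_{b,j}\text{ for all }j\ne k\},\qquad U(f,k)=\{y\mid f[k\mapsto y]\in U\}.$$

**Lemma B.2 (Slices).** Each nonempty set of the form $U(f,k)$ or $U(f,k)\setminus B_{b,k}$ contains a test point.

*Proof.* We have $U(f,k)=A_{p,k}\setminus\bigcup_{b\in I(f,k)}B_{b,k}$. If $y$ belonged to $r+1$ sets of this union, then $f[k\mapsto y]$ would belong to $r+1$ boxes. So the union is $r$-thin, and adding one set leaves it $(r+1)$-thin. ∎

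For $f\in U$, a *near miss* is a pair $(k,b)$ with $b\in I(f,k)$. Necessarily $f(k)\notin B_{b,k}$. For a tuple $u=((j_1,b_1),\dots,(j_d,b_d))$, let $R(u;k,b)$ be the definable relation
$$k\notin\{j_1,\dots,j_d\}\quad\text{and}\quad B_{b,k}\cap B_{b_1,k}\cap\dots\cap B_{b_d,k}=\emptyset .$$
If $u$ consists of near misses of $f$, then for every $k\in K$ and every $b$,
$$R(u;k,b)\ \text{ implies }\ f(k)\notin B_{b,k}.\tag{1}$$

**Lemma B.3 (Near Misses).** One can compute $d$ such that, for every $f\in U$ and every nonempty finite set $V$ of its near misses, some $u\in V^d$ satisfies $R(u;k,b)$ for all $(k,b)\in V$ whose coordinate $k$ does not occur in $u$.

*Proof.* Say that $r$ pairs $(j_i,b_i)$ *dominate* $(k,b)$ if $k$ is some $j_i$, or if $B_{b,k}\cap\bigcap_iB_{b_i,k}=\emptyset$.

Take $r+1$ near misses. If two share a coordinate, one is dominated by the rest. Otherwise their box parameters are distinct, so by thinness their boxes have no common point. The intersection is then empty at some coordinate. That coordinate belongs to one of the near misses, since all the boxes accept $f$ elsewhere. This near miss is dominated by the rest.

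Apply Lemma A.1 and concatenate the resulting tuples, with $d=rd_0$. ∎

Apply Lemma A.2 to $R$. For $e=(u,z)$, with $z$ one of the resulting directions, let $R^*(e;k,b)$ say that $R(u+tz;k,b)$ holds for all large $t$. Reserve one further value of $e$ for the empty relation. There are finitely many directions, so $R^*$ is definable. Put
$$C^e_k=A_{p,k}\setminus\bigcup\{B_{b,k}\mid R^*(e;k,b)\}.$$
The relation $w_c\in C^e_k$ is definable. A *cube* is a set $\{k\in K\mid\|k\|\le n\}$.

**Lemma B.4 (Local Box).** There are $e$, a cube $F$ and $f_0\in A_p$ such that, with
$$D=\{f_0|_F\}\times\prod_{k\in K\setminus F}C^e_k,$$

1. for each $k\in K\setminus F$, the set $C^e_k$ contains a test point;
2. if $b\in I$ and $B_b$ meets $D$, then $C^e_k\setminus B_{b,k}$ contains a test point for infinitely many $k$.

*Proof.* We first claim that each $f\in U$ has a parameter $e$ and a cube $F$ with
$$f(k)\in C^e_k\subseteq U(f,k)\qquad\text{for all }k\in K\setminus F.\tag{2}$$
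If $f$ has no near miss, use the empty relation. Otherwise enumerate its near misses, and let $u_m$ be given by Lemma B.3 for the first $m$ of them.

Pass to a subsequence on which each of the $d$ coordinate entries of $u_m$ is constant or never repeats, and which has a limit ray $e$. Let $F$ contain the constant coordinates. By (1), $f(k)\in C^e_k$. Every near miss $(k,b)$ with $k\notin F$ eventually satisfies $R(u_m;k,b)$, and so satisfies $R^*(e;k,b)$. This gives the inclusion in (2).

Give each $A_{p,k}$ the discrete topology. The countable product $A_p$ is completely metrizable, and so is the closure $H$ of $U$. Each $B_b\cap H$, for $b\in I$, is closed. It has empty interior in $H$, because it misses the dense set $U$. The sets
$$H_{e,F}=\{f\in H\mid f(k)\in C^e_k\text{ and }f[k\mapsto y]\in H\text{ for all }k\notin F,\ y\in C^e_k\}$$
are also closed, where the condition $f(k)\in C^e_k$ is imposed at every $k\notin F$. By (2) they cover $U$. By the Baire category theorem, one of them has nonempty interior in $H$.

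Enlarging $F$, we obtain $f_0\in H$ such that all points of $H$ agreeing with $f_0$ on $F$ lie in $H_{e,F}$. These points belong to $D$. They form a closed set that contains $f_0$ and is stable under changing one coordinate within $D$. Hence they are exactly $D$, and $D$ is open in $H$.

Suppose $b\in I$ and $B_b$ meets $D$. Then $C^e_k\not\subseteq B_{b,k}$ for infinitely many $k$. Otherwise $B_b$ would contain a nonempty open subset of $D$, and hence of $H$.

It remains to find test points. There are countably many boxes $B_b$, with $b\in I$, that meet $D$. Giving each two fresh coordinates in turn, choose $f_1\in D$ that violates each of them at least twice. We claim that
$$U(f_1,k)=C^e_k\qquad(k\notin F).$$
Changing one coordinate of $f_1$ within $D$ leaves it uncovered. Conversely, an uncovered point that agrees with $f_0$ on $F$ belongs to $H$, and therefore to $D$. Lemma B.2 now gives both conclusions. ∎

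**Lemma B.5 (Periodic Tail).** One can compute a definable function $\chi_0$ such that, for some $f\in U$ and some $\xi$, we have $f(k)=w_{\chi_0(\xi,k)}$ for all but finitely many $k$.

*Proof.* Take $e,F,D$ from Lemma B.4. A pair $(k,c)$ is *legal* if $k\in K\setminus F$ and $w_c\in C^e_k$. The box $B_b$ *accepts* it if $w_c\in B_{b,k}$. Let $g\in D$ use the least legal $c$ at each $k\notin F$, and put
$$\mathrm{Pin}(b)=\{k\in K\setminus F\mid g(k)\notin B_{b,k}\}.$$
These notions are definable, with $p$, $e$ and the radius of $F$ as parameters.

Let $L,s$ be given by Lemma A.3 for $\mathrm{Pin}$. Let $\Delta$ be given by Lemma A.2, with $u=(k,c)$, for legality, acceptance and the formula $k=k'$. A *legal ray* is a ray of legal pairs whose direction is in $\Delta$ and has nonzero $k$-component.

Every infinite sequence of legal pairs with distinct coordinates has a subsequence with a limit ray. That ray is legal once an initial segment is dropped; its $k$-direction is nonzero because of the formula $k=k'$. Moreover:

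> (∗) A box that accepts infinitely many pairs of the limit ray accepts all but finitely many pairs of the subsequence.

*Periodic assignments.* An *assignment* is a set $\sigma$ of legal pairs whose coordinates are pairwise more than $L$ apart. Write $g[\sigma]\in D$ for $g$ updated by $k\mapsto w_c$ at each $(k,c)\in\sigma$.

Put $q=rs$. Choose a prime $T$ greater than $L$, than $q(2L+1)^\kappa$, and than every norm in $\Delta$. Consider a list of at most $q$ legal rays $(k_i+tz_i,\ c_i+tz_i')$. Choose $t_i\ge0$ in turn, so that the residue class of $k_i+t_iz_i$ modulo $T$ stays more than $L$ from the earlier classes. This is possible because $k_i+tz_i$ takes $T$ values modulo $T$, and fewer than $T$ are excluded.

The pairs with $t\in t_i+T\mathbb N$ form an assignment $\pi$, which we call *periodic*. Adding multiples of $T$ to the $t_i$ moves $\pi$ beyond any bounded set. Since $q$, $T$ and $\Delta$ are fixed, one definable function $\chi_0$ describes every $g[\pi]$ outside $F$.

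It therefore suffices to find an uncovered $g[\tau\cup\pi]$, where $\tau$ is finite, $\pi$ is periodic and $\tau\cup\pi$ is an assignment. Suppose there is none.

*A sequence of boxes.* Enumerate all lists of at most $q$ legal rays as $\Lambda_0,\Lambda_1,\dots$. Let each list, including the empty one, occur infinitely often. Start with $\tau_0=\emptyset$. At stage $m$:

1. Choose a periodic $\pi_m$ from $\Lambda_m$, so far out that $\tau_m\cup\pi_m$ is an assignment.
2. Choose $b_m\in I$ with $g[\tau_m\cup\pi_m]\in B_{b_m}$. Every element of $\mathrm{Pin}(b_m)$ is a coordinate of this assignment, so there are at most $s$ of them. Call the corresponding pairs the *pins of $m$*.
3. Let $\sigma_m$ be $\tau_m$ together with the pins of $m$. The box $B_{b_m}$ accepts all of $\sigma_m$.
4. By Lemma B.4(2), extend $\sigma_m$ to an assignment $\tau_{m+1}$ by one pair that $B_{b_m}$ rejects.

The $\sigma_m$ increase, so each box accepts the pins of all earlier stages. The parameters $b_m$ are distinct, because later boxes accept the pair added in step 4.

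*Too many boxes with a common point.* We choose infinite sets $M_0,\dots,M_r$ of stages and lists $\Omega_0,\dots,\Omega_r$, each of at most $s$ legal rays.

To choose $M_i$, start with the stages $m$ for which $\Lambda_m$ is the concatenation $\Omega_0\cdots\Omega_{i-1}$. That list has at most $q$ entries, so there are infinitely many such stages. Pass to an infinite subset on which the number of pins is constant, and list the pins of each stage in some order. Refine further, so that at each position the pins are constant, or have distinct coordinates and a limit ray. Let $\Omega_i$ list these limit rays.

Let $j>i$, and let $m\in M_j$ be large enough that $\sigma_m$ contains all the constant pins of $M_0,\dots,M_r$. The box $B_{b_m}$ accepts $\pi_m$, and hence infinitely many pairs of each ray in $\Omega_i$. By (∗), it accepts all pins of all but finitely many stages in $M_i$.

We can therefore choose $m_r<m_{r-1}<\dots<m_0$ successively, with $m_i\in M_i$, so that each chosen box accepts the pins of the later chosen stages. It also accepts its own pins and those of the earlier stages. Updating $g$ by all these pins gives a point in $r+1$ boxes with distinct parameters. This contradicts thinness. ∎

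**Lemma B.6 (Finite Repair).** One can compute a definable function $\chi$ such that, for some $\xi$, the point $k\mapsto w_{\chi(\xi,k)}$ belongs to $U$.

*Proof.* Take $f$ from Lemma B.5, and a cube $F$ containing its exceptional coordinates. By Lemma B.2, we can replace its values on $F$ by test points, one at a time, while remaining in $U$. Among all resulting points, write $f(k)=w_{c_k}$ on $F$ and choose $(c_k)_{k\in F}$ coordinatewise minimal.

Suppose $k\in F$, $c<c_k$ and $w_c\in A_{p,k}$. Then $f[k\mapsto w_c]$ is covered, so some near miss $(k,b)$ has $w_c\in B_{b,k}$. Collect one near miss for each such pair $(k,c)$ in a finite set $V$.

If $V$ is empty, each $c_k$ is the least $c$ with $w_c\in A_{p,k}$. Otherwise take $u=((j_i,b_i))_{i\le d}$ from Lemma B.3. For $k\in F\setminus\{j_1,\dots,j_d\}$, we claim that $c_k$ is the least $c$ such that
$$w_c\in A_{p,k}\cap B_{b_1,k}\cap\dots\cap B_{b_d,k}.$$
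The value $f(k)$ belongs to this set. Any earlier test point in $A_{p,k}$ belongs to some $B_{b,k}$ with $R(u;k,b)$, and so is excluded.

Thus $f$ is defined by a fixed formula from $p$, the parameters of its tail, the radius of $F$, the tuple $u$, the values $c_{j_1},\dots,c_{j_d}$, and a flag for the case $V=\emptyset$. ∎

### B.3 Function spaces

For a box $B_b$ in $Y^X$, write $B_b(x)$ for the value set of the cell containing $x$. Its *restriction* to $X'\subseteq X$ is $\prod_{x\in X'}B_b(x)$.

If Theorem 5.2 holds for $X$, then equality between members of a point family in $X$ is definable. Keeping the least parameter of each point shows that the set of all its points is tame.

**Lemma B.7 (Countably Many Coordinates).** Assume Theorem 5.2 for $X$. Given basic families $A,B$ in $Y^X$ and $r\ge1$, one can compute a point family in $X$ whose set of points $X'$ has the following properties for every $p$ and every $r$-thin $I$.

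1. The set $I$ remains $r$-thin for the boxes restricted to $X'$.
2. If the boxes $B_b$, for $b\in I$, do not cover $A_p$, their restrictions do not cover its restriction.

*Proof.* Let $X_0$ be the points of a family that meets every nonempty intersection of $r+1$ cells of $B$. Suppose $r+1$ boxes have a common point on $X_0$. Every $x\in X$ lies in the same $r+1$ cells as some point of $X_0$, so the boxes have a common point on $X$. This proves (1) for every $X'\supseteq X_0$.

Let $\Gamma$ range over the intersections of one cell of $A$ with $r$ cells of $B$. Obtain $X_{j+1}$ from $X_j$ by adding a point family that meets every nonempty $\Gamma\setminus X_j$. By induction, $X_j\setminus X_0$ contains at least $\min(j,|\Gamma\setminus X_0|)$ points of $\Gamma$. Put $X'=X_r$.

Let $f\in A_p$ be uncovered. At most $r$ boxes with parameters in $I$ accept $f$ on $X_0$. For each of them, choose a coordinate where $f$ violates it. These coordinates lie outside $X_0$, and there are at most $r$ of them.

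We can therefore map them injectively into $X'\setminus X_0$, by $x\mapsto x'$, preserving their cells in $A_p$ and in each of those boxes. Change $f|_{X'}$ by setting its value at each $x'$ to $f(x)$. The result lies in the restriction of $A_p$ and violates all those boxes. It violates every other box already on $X_0$. ∎

### B.4 Proof of Theorem 5.2

We use induction on the space.

*Nonemptiness of tame families is definable.* It suffices to treat basic families, since unions become existential quantifiers. Base spaces, sums and products are immediate. A box is nonempty exactly when every nonempty cell has a nonempty value set, which is definable by induction. Intersecting with singletons shows that membership of a point family in a tame family is definable.

*Part (1).* We may assume that $A$ and $B$ are basic. Replacing them by their constituent basic families multiplies $r$ by a known bound.

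- In $1$ and $\mathbb Z$, use all points.
- In a sum, merge the test families of the two summands.
- In a product, use pairs of test points. If $(x,y)$ is uncovered, the parameters $b\in I$ whose second factor contains $y$ are $r$-thin for the first factors. So $x$ can be replaced by a test point while leaving the pair uncovered. Then replace $y$ in the same way.
- In $Y^X$, take the point family $(x_k)$ of Lemma B.7. Let $K$ contain the least parameter of each point. The cell containing $x_k$ is a definable function of the parameters, so $A_p(x_k)$ and $B_b(x_k)$ are tame families in $Y$.

In the last case, Lemmas B.7 and B.6 give an uncovered restriction $x_k\mapsto w_{\chi(\xi,k)}$ whenever $A_p$ is not covered. Extend it outside $X'$ as follows. By Theorem 5.2(2) for $Y$, some point family meets every nonempty value set of $A$. On each cell of $A_p$, use the member with the least parameter in the corresponding value set.

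The extension belongs to $A_p$ and is uncovered. Its cells are the singletons $\{x_k\}$, for $k\in K$, and the cells of $A_p$ minus $X'$. Its value sets are singletons. As $p$ and $\xi$ vary, these extensions therefore form a point family.

*Part (2).* By Lemma B.1, a Boolean family is a finite union of differences $A_p\setminus B_p$ of tame families. Apply (1) to each, with $I=\{p\}$, and merge the point families. Then $Z_p\ne\emptyset$ is equivalent to the definable condition $\exists c.\ w_c\in Z_p$. ∎

## C Decidability of Semantic Subtyping

We identify the denotation of each erased positive type $\sigma$ with a subset of a space $S_\sigma$.

- Use $1$ for the types $0$ and $1$, and $\mathbb Z$ for the naturals. Sums and products are componentwise.
- A list is an element of $\mathbb Z\times(S_\sigma+1)^{\mathbb Z}$. It consists of its length $n$ and its entries at $0,\dots,n-1$, with $\bot$ elsewhere.
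- A suspended computation is uncurried to a function from spines to $S_\tau+1$, where $\tau$ is its result type. It is extended by $\bot$ to tuples that do not represent spines.

By induction on $\sigma$ and Lemma B.1, these subsets are tame. The identifications are injective, so they preserve inclusion and ambiguity.

**Lemma C.1 (Types Are Tame).** Given a positive type $P$ of ambiguity at most $r$, one can compute a description of $\delta\mapsto[\![P]\!]_\delta$ as a tame family.

*Proof.* By induction on $P$. The type $\mathsf{List}(Q)(t)$, for $t\ge0$, denotes the product of $\{t\}$ and a box with two cells. An existential type denotes an $r$-thin union. The other cases, apart from ${\downarrow}N$, follow directly from Lemma B.1.

For ${\downarrow}N$, let $\bar a$ list the $l$ universal variables along the spine of $N$, and let ${\uparrow}Q$ be its result type. Let $Z_{\bar a}$ be the set of spines accepted at $\bar a$, which is empty if a guard fails. Both $Z_{\bar a}$ and $Q_{\bar a}=[\![Q]\!]_{\delta,\bar a}$ are tame. A function belongs to $[\![N]\!]_\delta$ exactly when it returns an element of $Q_{\bar a}$ on every spine in $Z_{\bar a}$, for every $\bar a$.

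Each spine belongs to at most $r^l$ sets $Z_{\bar a}$. For each set $E$ of at most $r^l$ tuples, coded as an increasing list, form the cell of spines in
$$\bigcap_{\bar a\in E}Z_{\bar a}\ \setminus\ \bigcup_{\bar a\notin E}Z_{\bar a}.$$
These cells form a Boolean family, since the union is thin. For nonempty $E$, require the function to return an element of $\bigcap_{\bar a\in E}Q_{\bar a}$. For empty $E$, allow $\bot$ and every result of the erased type. Add a cell with value $\bot$ for the tuples that are not spines. The resulting box is $[\![N]\!]_\delta$. ∎

**Proof of Theorem 5.1.** Replace a negative type $N$ by ${\downarrow}N$.

For (2), check the quantifiers from the inside out. Suppose those inside $\exists a.P$ have passed. Then $P$ denotes a computable tame family. By Theorem 5.2, it is a Presburger statement whether, for some $\delta$, there are $r+1$ distinct integers $d$ whose sets $[\![P]\!]_{\delta,d/a}$ intersect. Treat $\forall a.N$ through $\mathsf{args}(N)$.

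For (1), try $r=1,2,\dots$ until both types pass. Apply Lemma C.1, and then Theorem 5.2(2) to their difference. Negate the resulting formula and eliminate its quantifiers. ∎

## D Undecidability

It is $\Sigma^1_1$-hard to decide whether a nondeterministic two-counter machine has a computation that visits a distinguished state infinitely often [Alur and Henzinger 1994].

Extend configurations with a natural-number countdown. Let $\mathit{next}(\bar u,\bar v)$ say that the machine takes a step, and that the countdown decreases unless $\bar u$ is in the distinguished state. Let $\mathit{init}$ describe the initial configuration with any countdown. A recurring computation exists exactly when there is an infinite $\mathit{next}$-chain from $\mathit{init}$. For a proposition $\psi$, put
$$\mathsf{Step}_t[\psi]=\exists\bar u\,\bar v.\ \mathsf{Seq}[(i=0\supset\mathit{init}(\bar x))\wedge(i=t\supset\bar x=\bar u)\wedge(i=t+1\supset\bar x=\bar v)]\wedge t\ge0\wedge\psi .$$
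Given $t$, a sequence determines $\bar u$ and $\bar v$.

**Proof of Theorem 6.1.** The inclusion
$$\mathsf{Seq}[i=0\supset\mathit{init}(\bar x)]\ \subseteq\ \exists t.\ \mathsf{Step}_t[\neg\mathit{next}(\bar u,\bar v)]$$
holds exactly when there is no infinite chain. This proves (1).

For (2), let $\mathit{next}$ instead be the step relation of a deterministic two-counter machine. Consider
$$\begin{aligned}
&\exists n.\ \mathsf{Nat}(n)\times\mathsf{Seq}[(i=0\supset\mathit{init}(\bar x))\wedge(i=n\supset\mathit{halt}(\bar x))]\\
\subseteq\ &\exists n.\ \mathsf{Nat}(n)\times\big(\exists t.\ \mathsf{Step}_t[\neg\mathit{next}(\bar u,\bar v)]\wedge t<n\big).
\end{aligned}$$
This holds exactly when the machine does not halt. The witnesses for $t$ satisfy $0\le t<n$, so there are finitely many. ∎

**Proof of Theorem 6.2.** Use the relation with the countdown. Let $\gamma$ be $j\ge0\wedge(m=t+1\vee m=j=t=0)$, and define
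$$\begin{aligned}
N=\forall j\,m\,t.\ \gamma\supset{}&\mathsf{Step}_t[m=0\vee\mathit{next}(\bar u,\bar v)]\\
&\to\mathsf{Seq}[(i=j\supset x=m)\wedge(i\ne j\supset x=0)]\\
&\to{\uparrow}\,\exists y.\ \mathsf{Nat}(y)\wedge y+1\ne m .
\end{aligned}$$
Since $t\ge0$, the second argument determines $j$, $m$ and $t$. So $N$ has ambiguity at most 1.

If there is no infinite chain, search the first argument for its first incorrect step, and return the position of that step. This function is continuous and belongs to $[\![N]\!]$.

Suppose instead that $f$ is an infinite chain and $G\in[\![N]\!]$. On $f$ and the zero sequence, $G$ returns some $y$. By continuity, it still returns $y$ if the second argument has the entry $y+1$ at a sufficiently late position $j$. Taking $m=y+1$ and $t=y$ contradicts the result type.

Thus $[\![N]\!]$ is empty exactly when an infinite chain exists. Emptiness is inclusion in ${\downarrow}N\wedge\mathsf{false}$. ∎

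## E Domain Semantics and Type Soundness

**Proof of Theorem 7.1.** For data-argument types, all argument domains are discrete. Every function is then continuous, and the two models have the same underlying sets.

Now take syntactically determined types. The *skeleton* of a value replaces each suspended computation by a hole. Skeletons are the same in both models, and values with different skeletons are incomparable in the domain order.

Say that a skeleton *matches* $P$ at $\delta$ if it belongs to $P$ when each ${\downarrow}N$ is read as a hole. By induction on $P$, a matching skeleton determines the values of the variables in $\Xi(P)$. It therefore determines the witness of each existential quantifier that it meets. Consequently, the values of $[\![P]\!]_\delta$ with a matching skeleton form a product $\prod_i[\![N_i]\!]_{\delta_i}$ over its holes. Neither matching nor the pairs $(N_i,\delta_i)$ depend on the model.

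We show that emptiness and inclusion are independent of the model, by induction on the erased type. The two sides may have different valuations. A product is empty exactly when a factor is, and inclusion of a nonempty product is componentwise. This handles positive types.

For a negative type $N$, let $X_s$ be its accepted spines with skeleton $s$. This set is empty or a product as above. All its spines have the same set $Q_s$ of permitted results. Use primes for a second type $N'$. In both models:

- $[\![N]\!]$ is nonempty exactly when $X_s\ne\emptyset$ implies $Q_s\ne\emptyset$, for every $s$.
- If $[\![N]\!]$ is nonempty, then $[\![N]\!]\subseteq[\![N']\!]$ exactly when $X'_s\ne\emptyset$ implies $X'_s\subseteq X_s$ and $Q_s\subseteq Q'_s$, for every $s$.

For the first claim, use a function that is constant on each skeleton. In the second, sufficiency is immediate, and necessity has two cases.

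If $x\in X'_s\setminus X_s$, change a member of $[\![N]\!]$ to give $\bot$ at $x$. In the domain model, do so at every spine below $x$. This preserves continuity. It also preserves membership in $[\![N]\!]$, because refined denotations are upward closed, by induction on types.

Otherwise, if $V\in Q_s\setminus Q'_s$, change the function to return $V$ throughout skeleton $s$. In both cases the new function belongs to $[\![N]\!]\setminus[\![N']\!]$. The induction hypothesis applies to all the conditions in the two claims. ∎

**Proof of Theorem 7.2.** Define a relation $V\lhd d$ between full-model and domain-model elements of each erased type.

- It is equality on units and naturals, and componentwise on sums, products and lists.
- At ${\uparrow}P$, we have $\bot\lhd d$ always, and $\mathsf{return}\,V\lhd\mathsf{return}\,d$ when $V\lhd d$.
- Functions are related when they send related arguments to related results.

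The relation permits *patching*: if, at each spine, $f$ gives $\bot$ or agrees with some $f'\lhd g$, then $f\lhd g$.

Consider a derivation assigning type $A$ to a term $E$. Let $\delta$ satisfy its logical context, and let $\rho$ be a full-model environment satisfying its program context at $\delta$. We claim that some $V\in[\![A]\!]_\delta$ in the full model satisfies $V\lhd[\![E]\!]\eta$ for *every* domain environment $\eta$ with $\rho\lhd\eta$. For match clauses and spines, treat the scrutinee or head as another environment entry. We use induction on the derivation.

- *Structural rules.* Variables, annotations, constructors, thunks, returns and applications use the corresponding semantic operations. Rolling and unrolling naturals and lists are isomorphisms that respect $\lhd$. Subtyping, index instantiation and the discharge of a proposition keep the same value.
- *Let and match.* The induction hypothesis gives a value of the bound or matched type. For a bound computation, that value is a return, so the domain computation also returns, with a related value. Choose witnesses for the indexes being unpacked, and apply the hypothesis to the body or the selected branch.
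- *Unreachable expressions.* No $\delta$ satisfies the context.
- *Abstraction.* Choose a result by the induction hypothesis at each argument in the refined domain. Use the constant $\bot$ computation elsewhere.
- *Extraction.* This rule moves the quantifiers and assumptions of a negative type into the context. Each accepted spine determines the new index values uniquely. Patch the values given by the induction hypothesis for the different extensions of $\delta$.
- *Recursion.* The body has type $M$ at index $a\in\mathbb N$, assuming that $x$ has type $M$ at every smaller index. Construct $V_n\in[\![M]\!]_{\delta,n/a}$ by strong induction on $n$, related to $[\![\mathsf{rec}\,x.e]\!]\eta$ for all $\eta$ with $\rho\lhd\eta$. Distinct indexes accept disjoint sets of spines, so $V_0,\dots,V_{n-1}$ patch to a value for $x$. The hypothesis for the body and the fixed-point equation give $V_n$. Finally, patch all the $V_n$.

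For a closed expression of type ${\uparrow}P$, the claim gives $V\in[\![P]\!]$ with $\mathsf{return}\,V\lhd[\![E]\!]$. Hence $E$ returns a value related to $V$. If $P$ contains no ${\downarrow}$, the relation is equality. ∎
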